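\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\fn}[1]{\left\|#1\right\|_{*}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Sharp Separation Threshold for Multiclass Linear Classification\\
with Random Classification Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

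\begin{document}
\maketitle

\begin{abstract}
We consider distribution-free Multiclass Linear Classification (MLC) with $k$ labels in $d$ dimensions under Random Classification Noise (RCN). A known matrix $H$ turns label $i$ into label $j$ with probability $H_{ij}$, and the quality of the labels is measured by the separation $\sigma=\min_{i\ne j}(H_{ii}-H_{ij})$. Diakonikolas, Ma, Ren and Tzamos proved super-polynomial Statistical Query (SQ) lower bounds for reaching optimal error when $\sigma=0.1$, and for beating a random guess when $\sigma=1/\poly(d)$.

We show that both goals have the same threshold, namely $\sigma=1/2$. At or above it, inverting $H$ gives optimal error in polynomial time. For every constant $\sigma<1/2$, we construct matrices for which even beating a random guess has SQ complexity at least $d^{\min\{k^{\Omega(1)},\,\Omega(\log d/(\log\log d)^2)\}}$, although the optimal error is at most $\sigma$ plus an arbitrarily small constant. We also strengthen the three-label lower bound for error $\opt+\eps$. The new bound reaches $2^{\Omega(\sqrt d)}$ at $\eps=d^{-1/4}$.
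\end{abstract}

\section{Introduction}

Given vectors $w_1,\dots,w_k\in\R^d$, the associated multiclass linear classifier assigns to $x$ the label $\argmax_{i\in[k]}w_i\cdot x$, with ties going to the smallest index. Learning such a rule from random examples is the problem of Multiclass Linear Classification (MLC). With clean labels it is a linear program. With two labels it stays tractable under Random Classification Noise (RCN)~\cite{AL88,BFKV98,DV04}, by algorithms that fit the Statistical Query (SQ) model~\cite{Kea98}. This paper asks how much random noise can be tolerated when there are more labels.

\begin{definition}[MLC with RCN]
A noise matrix is a row-stochastic matrix $H\in[0,1]^{k\times k}$. Its separation is $\sigma(H)=\min_{i\ne j}(H_{ii}-H_{ij})$. An instance of MLC with noise matrix $H$ is a distribution of $(x,y)\in\R^d\times[k]$ such that $\Pr[y=j\mid x]=H_{f^*(x)j}$ for some multiclass linear classifier $f^*$. The error of a hypothesis $h$ is $\err(h)=\Pr[h(x)\ne y]$, and $\opt$ is the least error of a multiclass linear classifier. The learner knows $H$ and may output any hypothesis.
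\end{definition}

If $\sigma(H)>0$, then $f^*$ is optimal, and polynomially many samples suffice for error $\opt+\eps$. Diakonikolas, Ma, Ren and Tzamos~\cite{DMRT25} discovered that the problem can nevertheless be hard. Their main theorem exhibits a $3\times3$ matrix of separation $0.1$ for which error $\opt+\eps$ has super-polynomial SQ complexity. They also rule out beating a random guess, but at separation $1/\poly(d)$.

All their matrices have a row that is a convex combination of the other rows. As we explain in Section~\ref{sec:reduction}, this forces $\sigma(H)\le1/3$. It also gives a constant hypothesis an advantage of order $\sigma(H)$ over random guessing on their instances. Other recent work concerns structured marginals. Under the Gaussian, \cite{DIKZ25} prove an SQ lower bound of $d^{\Omega(k)}$ for excess error $1/\poly(k)$, and noise-tolerant algorithms under distributional assumptions appear in \cite{DIKZ25,DIM26,AZ26}.

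The standard way to remove the noise is to invert $H$~\cite{PRM17,vRW18}, and this is efficient when $\sigma(H)\ge1/2$. Two questions remain. Does some smaller separation guarantee efficient learning? Does constant separation at least guarantee an advantage over random guessing? Our main result answers both in the negative.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}]\label{thm:intro-main}
Fix $\sigma\in(0,1/2)$ and $\gamma>0$. For every large $k$ there is a $k\times k$ noise matrix of separation at least $\sigma$ such that, for all $d\ge k$, achieving error noticeably below $1-1/k$ has SQ complexity at least
\[
d^{\,\min\{k^{\Omega(1)},\ \Omega(\log d/(\log\log d)^2)\}},
\]
even if $\opt\le\sigma+\gamma$. In contrast, every matrix of separation at least $1/2$ admits a polynomial-time SQ learner with error $\opt+\eps$.
\end{theorem}

The lower bound is super-polynomial however slowly $k$ grows with $d$, and polylogarithmically many labels give its full strength. For example, every label may be reported correctly with probability at least $49\%$, and as any particular wrong label with probability at most $0.01\%$, while efficient SQ learners do no better than guessing.

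Our construction also improves the main theorem of \cite{DMRT25} for the very matrix used there. Write
\begin{equation}\label{eq:T}
T=T(d,\eps)=\frac{(\log d)/\eps}{\log\big((\log d)/\eps\big)}.
\end{equation}

\begin{theorem}[Informal Statement of Theorem~\ref{thm:three}]
For the $3\times3$ matrix of \cite{DMRT25} and every $\eps\in(0,0.199]$, achieving error $\opt+\eps$ has SQ complexity $\exp(\Omega(\min\{T^2,\sqrt d\}))$. This is $2^{\Omega(\sqrt d)}$ when $\eps\le d^{-1/4}$. For small enough $\eps$, the same bound holds at any separation below $1/3$ with a constant number of labels.
\end{theorem}

\begin{remark}
{\em The proof of \cite[Theorem 6.1]{DMRT25} fixes a small constant $\eps$ and obtains $\exp(\Omega(N^{0.99}))$, where $\log d=\Theta(\eps\sqrt N\log N)$. In our notation this is $\exp(\Omega(T^{1.98}))$, and it is the bound we compare with. It is printed there as $d^{\tilde\Omega(\log^{1.98}(d)/\eps^{1.98})}$, which agrees with the proof if the tilde absorbs a factor of $\log d$.}
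\end{remark}

\section{Technical Overview}

We start from the encoding used in \cite{DMRT25}, which builds on \cite{DK22,NT22}. A hidden linear form $z$ is confined to an arithmetic progression, and a class is written into an example by moving $z$ slightly off the progression. A polynomial of degree $O(m)$ can read the class as long as $z$ lies in a window of $m$ terms. Monomial features then make this polynomial linear.

Outside the window nothing can be read, and the event of being outside it is correlated with low-degree statistics. Hence the observed label must have the same distribution $q$ whether or not this event occurs. In \cite{DMRT25}, a single class takes all the unreadable examples, so $q$ has to be a row of $H$.

We instead divide the classes into $B$ groups and give each group its own independent block of variables. With overwhelming probability, the set $O$ of unreadable blocks has size at most $s$. We draw the true class from the groups outside $O$, in such a way that the noisy label has distribution $q$. This only requires $q$ to stay in the convex hull of the rows after any $s$ groups are deleted. In particular, $q$ may be uniform.

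The main step is to find such a matrix with all diagonal entries nearly $1/2$ or larger. When a class is switched off, other classes must be switched on to supply its label. These substitutes emit their own labels almost half of the time, so they need substitutes whenever \emph{they} are off. The result is a chain of levels that alternate between on and off. If the diagonal entries equal $\eta$, each level carries about $\eta/(1-\eta)$ times the label mass of the previous one. This ratio is below $1$ exactly when $\eta<1/2$. We close the chain after a constant number of levels by an exact identity, so that $\poly(s)$ classes suffice.

Finally, we replace the Gaussian encoding with subset sums on the Boolean cube, hidden by random sign changes. The Fourier estimate we need is adapted from Sherstov's analysis of random subset sums~\cite{She13}. The SQ bound then follows from Parseval's identity, as it does for parities~\cite{Kea98,BFJ94}. The lower bounds are proved in full below.

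\section{Preliminaries}

\paragraph{Notation}
Logarithms are natural. We write $h_i$ for the $i$th row of $H$ and $e_i$ for the $i$th standard basis vector. Distributions on $[k]$ are row vectors, so a class drawn from $\pi$ produces a noisy label with distribution $\pi H$. We put $\binom{n}{\le r}=\sum_{i\le r}\binom ni$.

Let $U$ denote the uniform distribution on the cube under discussion, and let $u_S=\prod_{i\in S}u_i$. For a signed measure $\mu$ on $\{\pm1\}^N$, define
\[
\hat\mu(S)=\sum_u\mu(u)u_S,\qquad \fn{\mu}=\max_{S\subseteq[N]}|\hat\mu(S)|.
\]
This norm is multiplicative under tensor products. It is at most $\sum_u|\mu(u)|$, with equality when $\mu\ge0$.

\paragraph{The SQ Model}
\begin{definition}[SQ Complexity]
Given a function $\varphi(x,y)$ with values in $[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ returns a number within $\tau$ of $\E\,\varphi(x,y)$. An SQ learner calls the oracle adaptively. It must meet its guarantee with probability at least $2/3$ against every valid oracle. A task has \emph{SQ complexity at least $M$} if it cannot be solved with at most $M$ calls to $\mathrm{STAT}(1/M)$.
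\end{definition}

\paragraph{Organization}
Section~\ref{sec:reduction} states our condition on the noise matrix and reduces a testing problem to learning. Section~\ref{sec:testing} builds hard testing problems from any matrix that satisfies the condition. Section~\ref{sec:main} constructs the matrices and states the main results. The appendix contains the proofs.

\section{From Testing to Learning}\label{sec:reduction}

\begin{definition}[Deletion Condition]\label{def:deletion}
Let $q$ be a distribution on $[k]$. The pair $(H,q)$ satisfies the \emph{$(B,s)$-deletion condition} if there is a map $g:[k]\to\{0,1,\dots,B\}$, taking the value $0$ at most once, such that every $O\subseteq[B]$ with $|O|\le s$ admits a distribution $\pi^O$ on $[k]$ with
\begin{enumerate}
\item $\pi^O_j=0$ whenever $g(j)\in O$, and
\item $\pi^OH=q$.
\end{enumerate}
We call $g(j)$ the group of $j$. We write $\alpha(O)=\sum_j\pi^O_jH_{jj}$ for the probability that a class drawn from $\pi^O$ is reported correctly.
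\end{definition}

The requirement $h_k=\sum_{j<k}\pi_jh_j$ of \cite[Definition 4.1]{DMRT25} is the case $B=s=1$, with $q=h_k$ and $g(k)=0$. It has two consequences for a separation $\sigma\ge0$. First, some $j<k$ has $H_{jk}\ge H_{kk}\ge\sigma$. Then $H_{jj}\ge2\sigma$, and so $\sigma\le1/3$. Second, summing $H_{kk}\ge H_{kj}+\sigma$ over $j<k$ gives $q_k\ge1/k+\sigma(1-1/k)$. Theorem~\ref{thm:intro-main} therefore needs the more general condition.

\begin{definition}[Hidden Shift Testing]\label{def:testing}
Let $P$ be a distribution on $\{\pm1\}^N\times[k]$. For $v\in\{\pm1\}^N$, let $P^v$ be the distribution of $(u\odot v,y)$, where $(u,y)\sim P$ and $\odot$ is the coordinatewise product. A \emph{tester for $(P,q)$} is an SQ algorithm that always rejects $U\times q$ and accepts each $P^v$ with probability at least $2/3$.
\end{definition}

No hypothesis has accuracy above $\max_yq_y$ under $U\times q$. As in \cite{DMRT25}, one extra query turns a learner that exceeds this accuracy into a tester. The proof is in Appendix~\ref{app:reduction}.

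\begin{lemma}\label{lem:reduction}
Let $\Phi:\{\pm1\}^N\to\R^d$, and let $D_v$ be the distribution of $(\Phi(x),y)$ for $(x,y)\sim P^v$. Suppose a learner achieves error less than $1-\max_yq_y-2/M$ on every $D_v$ with at most $M$ calls to $\mathrm{STAT}(1/M)$. Then $(P,q)$ has a tester that makes at most $M+1$ such calls.
\end{lemma}

\section{Hardness of the Testing Problem}\label{sec:testing}

The results of this section are proved in Appendix~\ref{app:testing}. We control the difficulty of testing through the quantity
\[
\bias(P,q)=\sum_{y\in[k]}\fn{P(\cdot,y)-q_yU}.
\]

\begin{lemma}\label{lem:parseval}
If $M\ge4$ and $\bias(P,q)\le M^{-2}$, then no tester for $(P,q)$ makes at most $M+1$ calls to $\mathrm{STAT}(1/M)$.
\end{lemma}

\paragraph{Construction of the Hard Distributions}
The next proposition describes one block. A subset sum can be restricted to multiples of $Q$, and then moved by a small even amount, with almost no effect on any Fourier coefficient.

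\begin{proposition}\label{prop:block}
For every $n$ larger than an absolute constant $n_0$, there are an odd integer $Q\ge e^{n/70}$ and $a_1,\dots,a_n\in[Q]$ with the following properties. For $u\in\{\pm1\}^n$, put $z(u)=\sum_ia_i(1-u_i)/2$. Let $\Gamma$ be uniform on $Z=\{u:Q\text{ divides }z(u)\}$. For $t\in\Z$, let $\lambda_t$ be the measure that gives mass $1/|Z|$ to each $u$ with $z(u)=t$. Let $p_n(m)$ be the maximum of $\Pr_\Gamma[z/Q\in W]$ over sets $W$ of $m$ integers. Then:
\begin{enumerate}
\item $\fn{\Gamma-U}\le1/Q$.
\item $\fn{\lambda_{t+2}-\lambda_t}\le14/Q$ for all $t\in\Z$.
\item $p_n(m)\ge1-4e^{-m^2/(2n)}$ for $1\le m\le n/70$, and $p_n(m)/m$ is non-increasing in $m$.
\end{enumerate}
\end{proposition}

\begin{definition}[Hard Distribution]\label{def:hard}
Let $(H,q)$ satisfy the $(B,s)$-deletion condition, and let $W$ attain $p_n(m)$. Define measures on $\{\pm1\}^n$ by
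\[
\nu_j=\sum_{l\in W}\lambda_{lQ+2j}\quad(0\le j\le k),\qquad \rho=\sum_{l\notin W}\lambda_{lQ}.
\]
For $O\subseteq[B]$, let $\mu_O$ be the product measure on $(\{\pm1\}^n)^B$ with factor $\rho$ in the blocks of $O$ and factor $\nu_0$ elsewhere. If $g(j)\in[B]\setminus O$, obtain $\mu_{O,j}$ from $\mu_O$ by changing the factor in block $g(j)$ to $\nu_j$. If $g(j)=0$, let $\mu_{O,j}=\mu_O$. The distribution $P$ is the normalization of
\[
\widetilde P(u,y)=\sum_{|O|\le s}\ \sum_{j:\,g(j)\notin O}\pi^O_j\,H_{jy}\,\mu_{O,j}(u).
\]
\end{definition}

Replacing each $\mu_{O,j}$ by $\mu_O$ barely changes the Fourier coefficients. After this replacement the sum over $j$ equals $q_y\mu_O$, so the label is independent of $u$. On the other hand, the residues of the subset sums determine $j$ exactly. These two observations give the main theorem of this section.

\begin{theorem}\label{thm:generic}
Let $(H,q)$ satisfy the $(B,s)$-deletion condition. Let $n>n_0$, $m\ge1$ and $d\ge B\binom n{\le2m}$. Put
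\[
p=p_n(m),\qquad \zeta=\Pr[\mathrm{Bin}(B,1-p)>s],\qquad \beta=30Bkm\,e^{-n/70}+2\zeta,
\]
and suppose that $4\le M\le\beta^{-1/2}$. There is a family of instances of MLC with noise matrix $H$ and examples in $\{\pm1\}^d$ such that:
\begin{enumerate}
\item Every instance has $\displaystyle 1-\opt\ge\sum_{|O|\le s}p^{B-|O|}(1-p)^{|O|}\alpha(O)-\beta$.
\item Achieving error less than $1-\max_yq_y-2/M$ on this family has SQ complexity at least $M$.
\end{enumerate}
\end{theorem}

\section{The Complexity of Multiclass Linear Classification Under RCN}\label{sec:main}

We now supply the noise matrices. The proofs are in Appendix~\ref{app:main}.

\paragraph{Hardness of Beating a Random Guess Below Separation $1/2$}

\begin{proposition}\label{prop:matrix}
For all $\sigma\in(0,1/2)$ and $\gamma>0$ there are integers $L\ge3$ and $J\ge2$ such that the following holds for all large $k$, with $s=\lfloor k^{1/(2L)}\rfloor$. There is a $k\times k$ noise matrix $H$ such that:
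\begin{enumerate}
\item $\sigma(H)\ge\sigma$, and all off-diagonal entries are at most $\gamma$.
\item For uniform $q$, the pair $(H,q)$ satisfies the $(Js,s)$-deletion condition, with $\alpha(O)\ge1-\sigma-\gamma$ whenever $|O|\le s$.
\end{enumerate}
\end{proposition}

The construction rests on the following identities. Let $B=Js$. A \emph{type} is either a word over $[B]$ of length between $1$ and $L$, or the \emph{twin} $\overline w$ of a word $w$ of length $L$. The level of a word is its length, and twins have level $L+1$. The group of a type is its last letter.

Given $O\subseteq[B]$ with $|O|=s$, we define bits $\chi_i$ that say which types are switched on. Let $\chi$ be $0$ on the empty word, and put
\begin{equation}\label{eq:chi}
\chi_{wb}=\Ind[b\notin O]\,(1-\chi_w)\quad(|w|<L),\qquad
\chi_{\overline{wb}}=\Ind[b\notin O]\,\chi_w\quad(|w|=L-1).
\end{equation}
These are decision lists with alternating outputs, as in Beigel's ODD-MAX-BIT function~\cite{Bei94}. A type is off whenever its group lies in $O$. Since exactly $B-s$ letters lie outside $O$,
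\begin{equation}\label{eq:short}
\chi_w+\frac1{B-s}\sum_{b\in[B]}\chi_{wb}=1\qquad(1\le|w|<L).
\end{equation}
If $w$ has length $L$ and ends in $b$, then $\chi_w+\chi_{\overline w}=\chi_b$. Applying \eqref{eq:short} to the one-letter word $b$ gives
\begin{equation}\label{eq:long}
\chi_w+\chi_{\overline w}+\frac1{B-s}\sum_{b'\in[B]}\chi_{bb'}=1\qquad(|w|=L).
\end{equation}
The coefficients in \eqref{eq:short} and \eqref{eq:long} do not depend on $O$. After rescaling, they form the columns of a noise matrix, and each identity says that the frequency of a label does not depend on $O$. We then split each type into many labels. This makes the off-diagonal entries small and lets us make $q$ uniform.

Combining Proposition~\ref{prop:matrix} with Theorem~\ref{thm:generic} yields our main result.

\begin{theorem}\label{thm:main}
For all $\sigma\in(0,1/2)$ and $\gamma>0$ there are $c>0$ and $k_0$ with the following property. For each $k\ge k_0$ there is a $k\times k$ noise matrix $H$, with $\sigma(H)\ge\sigma$ and off-diagonal entries at most $\gamma$, such that for all $d\ge k$ and
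\[
M=d^{\,\min\{k^c,\ c\log d/(\log\log d)^2\}},
\]
learning MLC with noise matrix $H$ to error $1-1/k-1/M$ has SQ complexity at least $M$. This holds even if the examples lie in $\{\pm1\}^d$ and $\opt\le\sigma+\gamma$.
\end{theorem}

\paragraph{Tractability at Separation $1/2$}
The range of $\sigma$ in Theorem~\ref{thm:main} cannot be extended. This follows from the known inversion method~\cite{PRM17,vRW18}, and we include the argument for completeness.

\begin{proposition}\label{prop:upper}
Suppose $\sigma(H)\ge1/2$ and the examples have integer coordinates of at most $b$ bits. Then an SQ learner achieves error $\opt+\eps$ with running time and inverse tolerance $\poly(d,k,b,1/\eps)$.
\end{proposition}

\paragraph{Hardness of Error $\opt+\eps$ with a Fixed Number of Labels}
With a single block, Theorem~\ref{thm:generic} applies to the matrices of \cite{DMRT25}.

\begin{theorem}\label{thm:three}
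Fix a noise matrix $H$ with $\sigma(H)>0$ whose last row is a convex combination $h_k=\sum_{j<k}\pi_jh_j$. Let $\Delta=\sum_{j<k}\pi_j(H_{jj}-H_{jk})$, and fix $\eps_0\in(0,\Delta)$. There is $c>0$ such that, for all large $d$ and all $\eps\in(0,\eps_0]$, learning MLC with noise matrix $H$ on $\{\pm1\}^d$ to error $\opt+\eps$ has SQ complexity at least
\[
\exp\big(c\min\{T^2,\sqrt d\}\big),
\]
where $T$ is given by \eqref{eq:T}.
\end{theorem}

The three-label matrix of \cite{DMRT25} has rows $(0.6,0,0.4)$, $(0,0.6,0.4)$ and $(0.3,0.3,0.4)$, so $\Delta=0.2$. For general $k\ge3$, take $h_j=\frac{2k-2}{3k-2}e_j+\frac k{3k-2}e_k$ for $j<k$, and let $h_k$ be the average of these rows. This matrix has separation $(k-2)/(3k-2)$, which tends to $1/3$.

\section{Conclusion}

In the worst case over noise matrices, efficient SQ learning of MLC changes abruptly at separation $1/2$. At or above it optimal error is attainable, and below it no noticeable advantage over guessing is.

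Several questions remain. For separation in $[1/3,1/2)$, our bound is super-polynomial only when the number of labels grows, and we do not know whether a fixed matrix can be hard there. For constant $\eps$, our three-label bound is still quasi-polynomial. Our instances also have super-polynomially small margin. It would be interesting to obtain the same threshold with inverse-polynomial margin, or for all efficient algorithms under a standard hardness assumption.

\appendix
\section*{Appendix}

Appendices~\ref{app:reduction}, \ref{app:testing} and \ref{app:main} prove the statements of Sections~\ref{sec:reduction}, \ref{sec:testing} and \ref{sec:main}, respectively.

\section{Proofs for Section~\ref{sec:reduction}}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Run the learner, composing each query with $\Phi$. Reject if it returns no hypothesis within its query budget. Otherwise, let $h$ be its output and query $\Ind[h(\Phi(x))=y]$. Accept exactly when the answer exceeds $\max_yq_y+1/M$.

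Under $U\times q$, the last query has expectation at most $\max_yq_y$, so we reject. Under $P^v$, with probability at least $2/3$ its expectation exceeds $\max_yq_y+2/M$, and then we accept.
\end{proof}

\section{Proofs for Section~\ref{sec:testing}}\label{app:testing}

\subsection{Proof of Lemma~\ref{lem:parseval}}

Expand a query as $\varphi(x,y)=\sum_Sc_{y,S}\,x_S$. Since $|\varphi|\le1$, we have $\sum_Sc_{y,S}^2\le1$ for each $y$. Put $\mu_y=P(\cdot,y)-q_yU$. The distribution $U$ is invariant under sign changes, so
\[
\E_{P^v}\varphi-\E_{U\times q}\varphi=\sum_y\sum_Sc_{y,S}\,\hat\mu_y(S)\,v_S .
\]
Let $v$ be uniform. By Parseval's identity, the inner sum has $L^2$ norm at most $\fn{\mu_y}$. The whole expression therefore has $L^2$ norm at most $M^{-2}$. Its absolute value exceeds $1/M$ with probability at most $M^{-2}$.

Suppose a tester makes at most $M+1$ calls. Fix its random coins, and answer each query by its expectation under $U\times q$. The tester rejects, and its queries do not depend on $v$. With probability at least $1-(M+1)/M^2>1/2$ over $v$, all these answers are also valid for $P^v$.

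For each $v$, consider the oracle for $P^v$ that returns the expectation under $U\times q$ whenever this is valid, and the true expectation otherwise. Averaging over the coins, we find a $v$ for which the tester rejects with probability more than $1/2$ against this oracle. This contradicts Definition~\ref{def:testing}. \qed

\subsection{Proof of Proposition~\ref{prop:block}}

Let $Q$ be the least odd integer with $Q\ge e^{n/70}$. For large $n$,
\begin{equation}\label{eq:Q}
Q^2e^{-n/32}\le1/10 .
\end{equation}
Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. For $S\subseteq[n]$ and $\omega\in[0,1)$, define
\[
F_S(\omega)=\E_{u\sim U}\big[u_S\,\mathrm e(\omega z(u))\big]
=\prod_{i\in S}\frac{1-\mathrm e(\omega a_i)}2\prod_{i\notin S}\frac{1+\mathrm e(\omega a_i)}2 .
\]
For every $S$,
\[
|F_S(\omega)|\le F(\omega):=\prod_{i=1}^n\max\{|\cos\pi\omega a_i|,\,|\sin\pi\omega a_i|\}\le1 .
\]

\paragraph{Choice of the weights.}
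Let $\Omega=\{\omega\in[0,1):\dist(2\omega,\Z)\ge1/Q\}$. Its complement in $[0,1)$ has measure $2/Q$. Since $Q$ is odd, $\Omega$ contains $r/Q$ for $1\le r<Q$.

Fix $\omega\in\Omega$ and let $a$ be uniform on $[Q]$. Summing a geometric series gives
\[
|\E\,\mathrm e(2\omega a)|\le\frac1{2Q\,\dist(2\omega,\Z)}\le\frac12 .
\]
We also have $\max\{|\cos x|,|\sin x|\}^4\le\cos^4x+\sin^4x=(3+\cos4x)/4$. By Jensen's inequality,
\[
\E\max\{|\cos\pi\omega a|,|\sin\pi\omega a|\}\le(7/8)^{1/4}\le e^{-1/32}.
\]
For independent uniform $a_1,\dots,a_n$, it follows that $\E F(\omega)\le e^{-n/32}$ on $\Omega$. By linearity of expectation and \eqref{eq:Q}, we can fix the $a_i$ so that
\begin{equation}\label{eq:good}
\int_\Omega F(\omega)\,d\omega+\frac1Q\sum_{r=1}^{Q-1}F(r/Q)\le2e^{-n/32}\le\frac1{5Q^2}.
\end{equation}

\paragraph{Item 1.}
Put $\kappa=Q|Z|/2^n$. The identity $Q\,\Ind[Q\text{ divides }z]=\sum_{r=0}^{Q-1}\mathrm e(rz/Q)$ gives
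\[
\kappa\,\hat\Gamma(S)=\Ind[S=\emptyset]+\sum_{r=1}^{Q-1}F_S(r/Q).
\]
By \eqref{eq:good}, the last sum has absolute value at most $1/(5Q)$. Taking $S=\emptyset$ shows that $\kappa\ge13/14$ for large $n$. Taking $S\ne\emptyset$ then gives $|\hat\Gamma(S)|\le1/Q$.

\paragraph{Item 2.}
Fourier inversion on $\Z$ gives $\hat\lambda_t(S)=\frac Q\kappa\int_0^1\mathrm e(-\omega t)F_S(\omega)\,d\omega$. The factor $|\mathrm e(2\omega)-1|$ is at most $2\pi/Q$ outside $\Omega$ and at most $2$ on $\Omega$. Hence, by \eqref{eq:good},
\[
|\hat\lambda_{t+2}(S)-\hat\lambda_t(S)|
\le\frac Q\kappa\int_0^1|\mathrm e(2\omega)-1|\,F(\omega)\,d\omega
\le\frac Q\kappa\left(\frac{4\pi}{Q^2}+\frac2{5Q^2}\right)\le\frac{14}Q .
\]

\paragraph{Item 3.}
Let $X=\sum_ic_iu_i$, where $c_i=a_i/(2Q)\le1/2$. Then $X=\sum_ic_i-z(u)/Q$. For real $r$, the function
\[
e^{rX}=\prod_i\big(\cosh(rc_i)+u_i\sinh(rc_i)\big)
\]
has constant coefficient at most $e^{r^2n/8}$. The absolute values of all its coefficients sum to at most $e^{|r|n/2}$. For $r=\pm2m/n$ and $m\le n/70$, Item 1 therefore gives
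\[
\E_\Gamma e^{rX}\le e^{m^2/(2n)}+e^m/Q\le2e^{m^2/(2n)} .
\]
By Markov's inequality, $\Pr_\Gamma[|X|\ge m/2]\le4e^{-m^2/(2n)}$. When $|X|<m/2$, the integer $z/Q$ lies in a fixed open interval of length $m$, which contains at most $m$ integers. This proves the bound on $p_n(m)$.

Finally, $p_n(m)/m$ is the average of the $m$ largest point probabilities of $z/Q$, so it is non-increasing. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

We use the measures of Definition~\ref{def:hard}. Sums over $j$ are restricted to $g(j)\notin O$. Since $\beta<1$, we have $2k<Q$. Also $\nu_0+\rho=\Gamma$, and $\nu_0$ has mass $p$. Thus $\mu_O$ has mass $p^{B-|O|}(1-p)^{|O|}$, and $\sum_{O\subseteq[B]}\mu_O=\Gamma^{\otimes B}$.

\paragraph{The bias.}
Put $\xi=14km/Q$. By Item 2 of Proposition~\ref{prop:block} and the triangle inequality, $\fn{\nu_j-\nu_0}\le\xi$ for all $j\le k$. We use multiplicativity of the norm and collect the classes $j$ according to their group $b$. This gives
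\begin{equation}\label{eq:swap}
\sum_{|O|\le s}\sum_j\pi^O_j\fn{\mu_{O,j}-\mu_O}
\le\xi\sum_{b=1}^B\ \sum_{O\subseteq[B]\setminus\{b\}}p^{B-1-|O|}(1-p)^{|O|}=B\xi .
\end{equation}
Because $\pi^OH=q$,
\[
\widetilde P(\cdot,y)-q_yU
=\sum_{|O|\le s}\sum_j\pi^O_jH_{jy}(\mu_{O,j}-\mu_O)
+q_y\big(\Gamma^{\otimes B}-U\big)-q_y\sum_{|O|>s}\mu_O .
\]
Every nonconstant Fourier coefficient of $\Gamma^{\otimes B}$ has absolute value at most $1/Q$, and $\sum_{|O|>s}\mu_O$ has mass $\zeta$. Summing over $y$ and using \eqref{eq:swap}, we get
\[
\sum_y\fn{\widetilde P(\cdot,y)-q_yU}\le B\xi+1/Q+\zeta\le\beta/2 .
\]
In particular, the mass of $\widetilde P$ is within $\beta/2$ of $1$. So $P$ is well defined, and $\sum_{u,y}|P(u,y)-\widetilde P(u,y)|\le\beta/2$. It follows that $\bias(P,q)\le\beta$.

\paragraph{The classifier.}
Write $u=(u^{(1)},\dots,u^{(B)})$. Put $\psi_j=0$ if $g(j)=0$, and otherwise put
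\[
\psi_j(u)=1-2\prod_{l\in W}\Big(z\big(u^{(g(j))}\big)-lQ-2j\Big)^2 .
\]
Let $u$ lie in the support of $\mu_{O,j}$. If $g(j)\ne0$, then $\psi_j(u)=1$. In every block, $z$ is congruent to $0$ or $2j$ modulo $Q$. Since $2k<Q$, it is not congruent to $2i$ for any $i\in[k]\setminus\{j\}$. Hence $\psi_i(u)\le-1$ whenever $i\ne j$ and $g(i)\ne0$. At most one class has group $0$, so $j$ is the unique maximizer of $\psi_i(u)$.

Let $f(u)=\argmax_i\psi_i(u)$. Only terms with $j=f(u)$ contribute to $\widetilde P(u,\cdot)$. Therefore, under $P$, the distribution of $y$ given $u$ is exactly $h_{f(u)}$.

Let $\Phi(x)\in\{\pm1\}^d$ list, for each block, all multilinear monomials of degree at most $2m$ in that block, padded with ones. This map does not depend on $v$. For every $v$, each function $\psi_j(x\odot v)$ is linear in $\Phi(x)$. Thus every distribution $D_v$ of Lemma~\ref{lem:reduction} is an instance of MLC with noise matrix $H$. Item 2 now follows from Lemmas~\ref{lem:reduction} and~\ref{lem:parseval}.

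\paragraph{The optimal error.}
By \eqref{eq:swap}, the $\widetilde P$-mass of the event $y=f(u)$ is
\[
\sum_{|O|\le s}\sum_j\pi^O_jH_{jj}\fn{\mu_{O,j}}\ \ge\ \sum_{|O|\le s}\alpha(O)\fn{\mu_O}-B\xi .
\]
Here $B\xi\le\beta/2$, and passing to $P$ loses at most another $\beta/2$. This proves Item 1. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:matrix}}

Choose $\delta>0$ with $6\delta\le\gamma$ and $\eta:=\sigma+4\delta<1/2$. Put $\theta=\eta/(1-\eta)<1$, so that $\eta=\theta/(1+\theta)$. Choose $L\ge3$ large, and then $J\ge2$ large, so that $\Lambda=J/(J-1)$ satisfies
\begin{equation}\label{eq:LJ}
\left(1+\frac\Lambda\theta\Big(1+\frac{\theta^{L-1}}{1-\theta}\Big)\right)^{-1}\ge\eta-\delta,
\qquad
\frac{\Lambda^{-L}}{1+\theta}\ge1-\eta-\delta .
\end{equation}
With $B=Js$ we have $B/(B-s)=\Lambda$. It is enough to treat sets $O$ of size exactly $s$, since a smaller set can use the distribution of any superset of that size.

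\paragraph{Step 1: a noise matrix on types.}
Assign identity \eqref{eq:short} to the word $w$ when $|w|<L$. Assign identity \eqref{eq:long} to both $w$ and $\overline w$ when $|w|=L$. The identity assigned to type $j$ has the form
\[
\sum_iA_{ij}\chi_i=1,
\]
where the matrix $A$ is nonnegative, does not depend on $O$, and has $A_{jj}=1$.

Define level weights
\[
r_l=(1-\theta)\theta^{l-1}\quad(1\le l<L),\qquad
r_L=\frac{\theta^{L-1}}{1+\theta},\qquad
r_{L+1}=\frac{\theta^L}{1+\theta}.
\]
They arise from the geometric distribution $(1-\theta)\theta^{l-1}$ by moving the mass of each $l\ge L$ to whichever of $L$ and $L+1$ has the same parity. Hence they sum to $1$, and the odd levels have total weight $1/(1+\theta)$. Let $\tilde q$ spread weight $r_l$ uniformly over the types of level $l$. Put
\[
c_i=\sum_jA_{ij}\tilde q_j,\qquad
G_{ij}=\frac{A_{ij}\tilde q_j}{c_i},\qquad
\tilde\pi^O_i=c_i\chi_i .
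\]
The matrix $G$ is row-stochastic, and
\[
(\tilde\pi^OG)_j=\tilde q_j\sum_iA_{ij}\chi_i=\tilde q_j .
\]
Summing over $j$ shows that $\tilde\pi^O$ is a distribution. By \eqref{eq:chi}, it vanishes on the types whose group is in $O$.

\paragraph{Step 2: the diagonal.}
We have $G_{ii}=1/(1+E_i)$, where $E_i=\sum_{j\ne i}A_{ij}\tilde q_j/\tilde q_i$. To compute $E_i$, we list the other types whose identities contain $i$.
\begin{itemize}
\item A word of level $1$ occurs in no other identity, so $E_i=0$.
\item A word $bb'$ of level $2$ occurs in the identity of $b$, and in those of all types of level $L$ or $L+1$ that end in $b$. Hence
\[
E_i=\Lambda\,\frac{r_1+r_L+r_{L+1}}{r_2}=\frac\Lambda\theta\Big(1+\frac{\theta^{L-1}}{1-\theta}\Big).
\]
\item A word of level $l$ with $3\le l<L$ occurs in the identity of its prefix of length $l-1$. Hence $E_i=\Lambda r_{l-1}/r_l=\Lambda/\theta$.
\item A word of level $L$ occurs in the identities of its prefix of length $L-1$ and of its twin. Since $r_{L-1}+r_{L+1}=r_L/\theta$, we get $E_i=(\Lambda r_{L-1}+r_{L+1})/r_L\le\Lambda/\theta$.
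\item A twin $\overline w$ occurs in the identity of $w$, so $E_i=r_L/r_{L+1}=1/\theta$.
\end{itemize}
By \eqref{eq:LJ}, $G_{ii}\ge\eta-\delta$ for every type $i$.

In each level, at least a $\Lambda^{-L}$ fraction of the types have no letter in $O$. By \eqref{eq:chi}, such a type has $\chi_i=1$ exactly when its level is odd. Therefore
\begin{equation}\label{eq:accuracy}
\sum_i\tilde\pi^O_iG_{ii}=\sum_i\tilde q_i\chi_i\ge\frac{\Lambda^{-L}}{1+\theta}\ge1-\eta-\delta .
\end{equation}

\paragraph{Step 3: from types to labels.}
The number of types is $K\le3B^L\le3J^L\sqrt k$. For large $k$ we have $K(1+1/\delta)\le\delta k$. So we can partition $[k]$ into sets $C_i$, one for each type, with
\[
|C_i|\ge(1-\delta)k\tilde q_i+1/\delta .
\]
Each label inherits the group of its type. For $x\in C_i$ and $y\in C_j$, define
\[
H'_{xy}=\begin{cases}G_{ii}\,\Ind[x=y]&\text{if }i=j,\\ G_{ij}/|C_j|&\text{if }i\ne j,\end{cases}
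\qquad
\pi^O_x=\frac{\tilde\pi^O_i}{|C_i|},
\qquad
q'_y=\frac{\tilde q_j}{|C_j|}.
\]
Then $H'$ is row-stochastic, $\pi^OH'=q'$, and $(1-\delta)q'_y\le1/k$ for all $y$. Finally, set
\[
H_{xy}=(1-\delta)H'_{xy}+\Big(\frac1k-(1-\delta)q'_y\Big).
\]
The term in parentheses lies in $[0,1/k]$ and sums to $\delta$ over $y$. So $H$ is a noise matrix, and $\pi^OH$ is uniform for every $O$. This proves the deletion condition.

The off-diagonal entries of $H$ are at most $\delta+1/k\le2\delta\le\gamma$. For $x\in C_i$, we have $H_{xx}\ge G_{ii}-\delta\ge\eta-2\delta$. Hence $\sigma(H)\ge\eta-4\delta=\sigma$. By \eqref{eq:accuracy},
\[
\alpha(O)\ge1-\eta-2\delta=1-\sigma-6\delta\ge1-\sigma-\gamma .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Proposition~\ref{prop:matrix} with $\gamma/2$ in place of $\gamma$, and let $B=Js$. For large $k$ we have $B\le\sqrt k\le\sqrt d$. Put $C=64(J+2)$ and
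\[
t=\left\lfloor\min\Big\{\sqrt s,\ \frac{\log d}{C\log\log d}\Big\}\right\rfloor,\qquad
m=\left\lfloor\frac{\log d}{8\log t}\right\rfloor,\qquad
n=tm .
\]
As $k\to\infty$, we have $t\to\infty$ uniformly in $d\ge k$. All estimates below hold once $k_0$ is large enough. In particular, $n>n_0$ and $m\le n/70$. Since $\log t\le\log\log d$,
\begin{equation}\label{eq:mt}
m\ge\frac{\log d}{16\log t}\ge4(J+2)t .
\end{equation}
The dimension requirement of Theorem~\ref{thm:generic} holds, because
\[
B\binom n{\le2m}\le B(et/2)^{2m}\le Bt^{4m}\le d .
\]

By Proposition~\ref{prop:block}, $1-p\le4e^{-m/(2t)}$. We take a union bound over sets of $s$ blocks, and then use \eqref{eq:mt} and $s\ge t^2$:
\[
\zeta\le2^B(1-p)^s\le\big(2^{J+2}e^{-m/(2t)}\big)^s\le e^{-sm/(4t)}\le e^{-n/4}.
\]
Moreover, $Bkm\le d^2$, while $n/\log d\ge t/(16\log t)$ tends to infinity. Hence
\[
\beta\le30d^2e^{-n/70}+2e^{-n/4}\le e^{-n/100}.
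\]

Apply Theorem~\ref{thm:generic} with $M_0=e^{n/200}$ in the role of $M$. Every instance in the resulting family has
\[
\opt\le\sigma+\gamma/2+\zeta+\beta\le\sigma+\gamma .
\]
Achieving error less than $1-1/k-2/M_0$ on this family has SQ complexity at least $M_0$. By \eqref{eq:mt}, $M_0\ge d^{\,t/(3200\log t)}$.

It remains to compare $M_0$ with the $M$ of the theorem. If the minimum defining $t$ is $\sqrt s$, then $t\ge k^{1/(5L)}$, and so $t/\log t\ge6400\,k^{1/(6L)}$. Otherwise,
\[
\frac t{\log t}\ge\frac{\log d}{2C(\log\log d)^2}.
\]
With $c=\min\{1/(6L),\,1/(12800C)\}$, both cases give $M\le\sqrt{M_0}\le M_0/3$. A learner with error at most $1-1/k-1/M$ that makes at most $M$ calls to $\mathrm{STAT}(1/M)$ would therefore contradict the bound for $M_0$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

We use the following known result.

\begin{fact}[\cite{BFKV98,DV04}]\label{fact:halfspace}
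Under any distribution on $N$-dimensional vectors with $b$-bit integer coordinates, noise-free halfspaces can be learned to error $\eps$ by an SQ algorithm with running time and inverse tolerance $\poly(N,b,1/\eps)$.
\end{fact}

Summing $H_{ii}\ge H_{ij}+1/2$ over $j\ne i$ gives $2H_{ii}-1\ge1/k$. Let $\psi\in\R^k$, and let $i$ maximize $|\psi_i|$. Then
\[
|(H\psi)_i|\ge(2H_{ii}-1)\|\psi\|_\infty\ge\|\psi\|_\infty/k .
\]
So $H$ is invertible, and $H^{-1}$ increases the maximum norm by a factor of at most $k$. For a query $\varphi$, the function $\varphi'(x,\cdot)=H^{-1}\varphi(x,\cdot)/k$ is again a query, and $k\,\E\varphi'(x,y)=\E\varphi(x,f^*(x))$. We can therefore simulate queries to the noise-free distribution at the cost of a factor $k$ in the tolerance.

The domain is finite. After appending a constant coordinate and perturbing the intercepts, we may assume that $f^*$ has no ties. Draw $x$, a uniform label $j\ne f^*(x)$, and a uniform sign $\varsigma$. Give the label $\varsigma$ to the vector $\varsigma\,x\otimes(e_{f^*(x)}-e_j)$. These labels are consistent with a halfspace, and queries to this distribution are queries to the noise-free distribution. By Fact~\ref{fact:halfspace}, we can find a binary hypothesis $h'$ with error at most $\eps/(2k)$.

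On input $x$, output a label $i$ such that $h'(x\otimes(e_i-e_j))=+1$ for all $j\ne i$, or an arbitrary label if there is none. With probability at least $1-\eps$ over $x$, the hypothesis $h'$ is correct on all $2(k-1)$ vectors derived from $x$. In that case $f^*(x)$ is the only such label. The resulting error is at most $\err(f^*)+\eps=\opt+\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

Take $B=s=1$ and $q=h_k$. Let $g(k)=0$, and let $g(j)=1$ for $j<k$. The distributions $\pi^\emptyset=\pi$ and $\pi^{\{1\}}=e_k$ verify the deletion condition. We have
\[
\zeta=0,\qquad \max_yq_y=\alpha(\{1\})=H_{kk},\qquad \alpha(\emptyset)=H_{kk}+\Delta .
\]

Choose $C\ge1$ so that $p_0=1-4e^{-C^2/2}$ satisfies $p_0\Delta>\eps_0$. Put $c_1=(\eps_0/(16C))^2$ and
\[
n=\big\lfloor c_1\min\{T^2,\sqrt d\}\big\rfloor,\qquad
R=\lceil C\sqrt n\rceil,\qquad
m=\lceil R\eps/\eps_0\rceil .
\]
As $d\to\infty$, we have $n\to\infty$ uniformly in $\eps$. Thus $n>n_0$ and $1\le m\le R\le n/70$ for large $d$.

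We first check the dimension requirement, using $\binom n{\le2m}\le n^{2m}$. If $m=1$, then $n^{2m}\le d$. If $m\ge2$, write $x=(\log d)/\eps$. Then
\[
m\le\frac{2R\eps}{\eps_0}\le\frac{4C\sqrt{c_1}\,\eps T}{\eps_0}=\frac{\log d}{4\log x}.
\]
Since $n\le x^2$, we again have $n^{2m}\le d$.

For large $d$, we have $\beta=30km\,e^{-n/70}\le e^{-n/100}$, so Theorem~\ref{thm:generic} applies with $M=e^{n/200}$. Item 3 of Proposition~\ref{prop:block} gives $p\ge(m/R)\,p_n(R)\ge p_0m/R$. Also $\eps\le\eps_0m/R$. Every instance in the family therefore satisfies
\[
1-(\opt+\eps)\ge H_{kk}+p\Delta-\eps-\beta
\ge H_{kk}+\frac{p_0\Delta-\eps_0}R-\beta
>H_{kk}+\frac2M .
\]
The last step holds for large $n$, because $R=O(\sqrt n)$ while $\beta$ and $1/M$ are exponentially small. By Item 2 of Theorem~\ref{thm:generic}, achieving error $\opt+\eps$ has SQ complexity at least $e^{n/200}$. This proves the theorem with $c=c_1/400$. \qed

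\end{document}
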